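# One Shuffle Is Not Enough: The Error Floor of Byzantine-Robust Distributed Training with Limited Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed training (DT) under Byzantine attacks when each device stores only part of the data. The method LAD of Li et al. reduces heterogeneity by permuting the data in every iteration, which requires every device to store everything. A single shuffle before training gives the same reduction at any fixed model. We prove that this reduction does not survive non-convex training, whatever the code, the aggregation rule or the amount of communication. With $N$ devices, $B\le N/3$ of them Byzantine, storage redundancy $d$ and heterogeneity $\beta^2$, the best error floor that is independent of the smoothness and the initial gap is $\Theta\big(\beta^2\binom{2B}{d}/\binom Nd\big)$. The lower bound holds for every random allocation, however finely the data are divided, and with the losses fixed before the allocation is drawn. A second lower bound needs only a smoothness–gap product linear in the number of subsets. For constant $d$ and uniformly bounded heterogeneity, it is tight up to logarithms.

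## I. Introduction

In DT, a server divides a dataset among devices and trains a model from their messages. When some devices are Byzantine, robust aggregation leaves a solution error proportional to the heterogeneity of the honest messages [2], [3]. Exact gradient codes remove this error, but they need $2B+1$ copies of each subset [4].

Li, Allouah, Guerraoui, Skoglund and Xiao [1] proposed LAD to bridge these two cases. In each iteration, LAD draws a new permutation of the subsets, and each device averages the gradients in a cyclic window. By the calculation in [1, Lemma 2], a window of $n$ subsets has variance at most $\beta^2/n$. If the data are cut into $K$ subsets and each device processes a fraction $d/N$ of them, this variance tends to zero as $K$ grows. The cost is that every device must store the whole dataset.

This cost looks avoidable. Suppose that the permutation is drawn once and each device stores only its window. The same variance bound holds at every fixed model, which is why randomly split data are commonly treated as homogeneous. The lower bounds in [2], [3] do not contradict this view, since they choose the losses after the allocation. However, the models visited during training depend on the permutation. The question is whether some training method can keep the benefit of one shuffle despite this dependence.

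**Contributions.** We answer this question in the negative. Let $\rho_b$ be the largest fraction of subsets whose copies all lie on some $b$ devices. Let $L$ be the smoothness and $\Delta$ the initial gap.

1. Under the heterogeneity assumption of [1] and for large $L\Delta$, every protocol has floor $\Omega(\rho_{2B}\beta^2)$, already in dimension two (Theorem 1). A consistency check attains this order without shuffling (Theorem 3). This determines the optimal floor for every redundancy from $d=1$ to $d=2B+1$.
2. Every protocol has floor $\tilde\Omega\big(\rho_B^2\min\{\beta^2,\sqrt{L\Delta\beta^2/K}\}\big)$, even if the faulty devices are merely silent (Theorem 2). For fixed $N$ and $d\le B$, this is tight up to logarithms. Thus one shuffle stops helping when $L\Delta$ reaches order $K\beta^2$.

Theorem 1 needs $L\Delta$ doubly exponential in $K$, and Theorem 2 needs a very large dimension. The remaining gaps are stated in Section VI.

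## II. Related Work

### A. Byzantine-Robust DT

**Robust aggregation rules.** For a fixed allocation without redundancy, a floor of order $(B/N)\beta^2$ is necessary and attainable [2], [3]. Recent tight bounds for robust SGD appear in [5]. For independent and identically distributed data, the bounds in [6] decrease with the local sample size, but they use uniform convergence and grow with the dimension. The last step of our proof of Theorem 1 is the two-execution argument used in [2], [3].

**Gradient coding.** DRACO [4] recovers the gradient exactly. DETOX [7] needs less redundancy against randomly placed attackers. Aspis [8] assigns one subset to each set of $d$ devices and checks the reports for consistency. Theorem 3(a) uses the same idea. The worst-case converses for approximate gradient codes [9], [10] concern one gradient evaluation, with the gradients chosen after the code. They do not bound the result of training on shuffled data.

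### B. Lower Bounds and Data Reuse

Lower bounds for non-convex optimization use nested planar regions [11] or chains of coordinates [12], and they restrict the algorithm to local queries. Our protocols see entire loss functions, as in the global oracle model studied for convex losses in [13]. We borrow from [12] the device of placing the signal on a small, heavily weighted part of the data.

The principle that an accurate answer exposes the samples used to find it comes from fingerprinting lower bounds in adaptive data analysis [14], [15]. Livni [16] related such bounds to gradient descent. Our setting adds two difficulties. The protocol can inspect all future queries in advance. Moreover, the objective is the training loss, so the visible subsets could cancel the gradient of the missing ones.

## III. Problem Model

### A. DT Systems

There are $N$ devices and $K$ subsets, with continuously differentiable losses $f_k:\mathbb R^Q\to\mathbb R$. The training loss is $F=\frac1K\sum_kf_k$.

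### B. Storage Bottleneck

A *placement* $\mathcal A=(A_1,\dots,A_K)$ lists the devices $A_k\subseteq[N]$ that store subset $k$. It has *redundancy* $d$, an integer, if $\sum_k|A_k|\le dK$. Define
$$\rho_b(\mathcal A)=\frac1K\max_{|S|=b}\big|\{k:A_k\subseteq S\}\big|.$$
Shuffling the subsets does not change $\rho_b$.

The placement is drawn once, from any distribution that does not depend on the losses. Each device knows its losses completely, and the server holds no data during training. The parties then run any randomized protocol, with unlimited computation and communication, and the server outputs $\hat x$.

### C. Byzantine Attacks

An adversary who knows the losses and the placement controls $B<N/2$ devices. Our lower bounds use a fixed Byzantine set. Our upper bounds allow it to change in every iteration.

### D. Objective

The *floor* of an allocation rule is the infimum over protocols of the worst-case value of $\mathbb E\|\nabla F(\hat x)\|^2$. The worst case is over the dimension, the adversary and the losses allowed by the assumptions in Section VI. The expectation includes the placement, so the losses are fixed before the shuffle.

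Throughout, $c$ and $C$ denote positive absolute constants whose values may change. A function is *$L$-smooth* if its gradient is $L$-Lipschitz.

## IV. Proposed Construction without a Smoothness Budget

The first construction moves a minimum through a binary tree of disks. Each move is known to one group of subsets, and every group of a given size is responsible for some level.

**Geometry.** Fix $K_0\in[K]$, and let $\mathcal O_1,\dots,\mathcal O_m$ list all subsets of $[K]$ of size $K_0$. Put $\lambda=1/20$, $o_0=(0.6,0.2)$ and $o_1=(0.2,0.6)$. Let $D_s$ be the closed disk of radius $\lambda$ about $o_s$.

For $s\in\{0,1\}$, take a smooth cutoff $\chi_s$ that equals one within distance $\lambda$ of the segment $[0,o_s]$ and vanishes beyond distance $2\lambda$. Let $\phi^s$ be the time-one flow of the vector field $-\chi_so_s$. This diffeomorphism equals $x-o_s$ on $D_s$. It is the identity on $D_{1-s}$ and outside the unit disk.

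Repeating this picture inside each disk gives, for each binary word $a$ with $|a|\le m$, a disk $D_a$ with center $o_a$ and radius $\lambda^{|a|}$. It also gives rescaled maps $\phi_a^s$. Let $V(x)=\psi(x_1)+\psi(x_2)$, where $\psi(0)=0$ and $\psi'(t)$ is $2t/\lambda^m$ clipped to $[-1,1]$.

**Secrets and owners.** For each word $a$ with $|a|<m$, draw an independent uniform bit $\sigma(a)$, and set
$$W_a(x)=V\big(\phi_a^{\sigma(a)}(x)-o_a\big)-V(x-o_a).$$
Letter $l$ of a word is *false* if it differs from $\sigma(a_1\cdots a_{l-1})$. A word with no false letter is *true*. Define
$$U_l=\sum_{|a|=l-1}W_a-\sum_{\substack{|a|<m:\ \text{the last false}\\ \text{letter of }a\text{ is letter }l}}W_a,\qquad U=V+\sum_{l=1}^mU_l. \tag{1}$$
The function $U_l$ will be given to the group $\mathcal O_l$. Each term off the true path is cancelled by the owner of its *last* false letter. This keeps the number of groups with nonzero gradient bounded at every point.

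## V. Proposed Construction with a Smoothness Budget

The second construction produces $n$ random functions, where $n$ exceeds a large constant. The coordinates are indexed by *tokens*, which are partial solutions of a selection task with $n+1$ phases. Completing a phase overfits at least one visible function, and that function reveals nothing about the later phases of this solution. All the functions are monotone on the nonnegative orthant, so their gradients cannot cancel.

**Parameters.** Set
$$\mu=n^{-10},\quad R=n^{11},\quad \zeta=n^{-16},\quad J=\lceil\log_2(10R)\rceil+2,\quad \tau_h=(3/4)^h.$$
Let $h^*$ be the least integer with $3\tau_{h^*}\le\zeta^2/(n+1)$, and put $M=(n+1)(h^*+1)$. Then $J,h^*=\Theta(\log n)$ and $(9/8)^{h^*}\ge n$. Let $D\ge100\cdot16^{h^*}$ be a sufficiently large even integer.

**Tokens.** Layer $0$ has a set $\mathcal I_0$ of $D$ *registers*, each with one token. For $1\le l\le M$, the registers of layer $l$ are $\mathcal I_l=\mathcal I_{l-1}^4$. A token of $I=(I_1,\dots,I_4)$ is a triple $v=(v',v'',i)$, where:

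- $v'$ is in the disjoint union of the tokens of $I_1$ and $I_2$;
- $v''$ is in the disjoint union of the tokens of $I_3$ and $I_4$;
- $i\in[D]$.

Tokens of different registers are distinct. We call $v'$ and $v''$ the *parents* of $v$.

Layer $l$ has *height* $h=(l-1)\bmod(h^*+1)$, and each run of heights $0,\dots,h^*$ is a *phase*. A token $q$ of height zero is a *query*. Its *list* is $(q)$, and $\mathrm{val}(q)=2$. At height $h\ge1$, the list of $v$ joins the lists of its parents, and
$$\mathrm{val}(v)=\tfrac12\big(\mathrm{val}(v')+\mathrm{val}(v'')\big)+\tfrac12(-1)^i\tau_{h-1}.$$

For a real array $X$ indexed by queries, let $\bar X(v)$ be its average over the list of $v$. Set $s_X=0$ on layer $0$, and
$$s_X(v)=\max\big\{|\bar X(v)-\mathrm{val}(v)|/\tau_h,\ s_X(v'),\ s_X(v'')\big\}.$$
If the list of $v$ repeats a query, set $s_X(v)=\infty$ instead.

**Scores.** The variable $z$ has one coordinate for each token in layers $1,\dots,M$. We use the Euclidean norm $\|z\|^2=\sum_l\mathbb E_{I\in\mathcal I_l}\|z_I\|_2^2$, where $I$ is uniform, and take gradients in its inner product.

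Let $\eta=1/(3MJ)$ and $t_j=2/3+j\eta$. For $v$ in layer $l$ and $r\in[J]$, define
$$\omega_r(v)=\min\big\{1,\ (t_{(l-1)J+r}-s_X(v))_+/\eta\big\},\qquad y_{I,r}=(\omega_r(v)z_v)_{v\in I}.$$
On layer $0$, set $y_{I,J}=1$. For $I=(I_1,\dots,I_4)$, write $y'=(y_{I_1,J},y_{I_2,J})$ and $y''=(y_{I_3,J},y_{I_4,J})$. With $\nu(y)=\sqrt{1+\|y\|_2^2}$, put
$$\gamma_I=\frac{D^{-1/2}\sum_{v',v'',i}y'(v')\,y''(v'')\,y_{I,1}(v',v'',i)}{\nu(y')\,\nu(y'')\,\nu(y_{I,1})},$$
$$p_I=\gamma_I+\log\nu(y')+\log\nu(y'')+\sum_{r=1}^J\nu(y_{I,r}).$$
The score of layer $l$ is a smoothed average over its lowest-scoring registers:
$$u_l=\frac1{4J}\min\Big\{\mathbb E_{I\in\mathcal I_l}\big[\pi_Ip_I+\tfrac12\pi_I^2\big]:\ 0\le\pi\le10,\ \mathbb E_I\pi_I=1\Big\}. \tag{2}$$
Set $u_{M+1}=u_{M+2}=0$. For $1\le l\le M+1$, let
$$e_l=(u_l+\tfrac12u_{l+1}-3)_+,\qquad a_l=\Big(1+\sum_{i=l}^{M+1}e_i^2\Big)^{1/2},\qquad T_l=20l+u_l+a_l.$$
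Finally, define
$$\Gamma_X(z)=\Phi(u)=-\log\sum_{l=1}^{M+1}e^{-T_l}.$$
The redundant registers follow the idea of von Neumann's multiplexing [17]. Formula (2) is a regularized conditional value at risk [18]. The norms $a_l$ were suggested by Bourgain's embedding of trees in Hilbert space [19].

**Randomness.** Draw independent standard Gaussians $\theta_q$ and $\xi_{j,q}$ for all queries $q$ and all $j\in[n]$. Put $X_j=\theta+\zeta\xi_j$ and $\Gamma_j=\Gamma_{X_j}$. With $\Lambda_0$ from Lemma 2 below and $z=z_+-z_-$, set
$$\varphi(z)=\frac\mu2\|z\|^2+\Lambda_0\|z_-\|^2,\qquad G=\varphi-\frac1n\sum_{j=1}^n\Gamma_j.$$

## VI. Error Floor Analysis

We use the smoothness and heterogeneity conditions of [1], normalized for an average loss.

**Assumption 1.** $F$ is $L$-smooth and $F(0)-\inf F\le\Delta$.

**Assumption 2.** $\frac1K\sum_k\|\nabla f_k(x)-\nabla F(x)\|^2\le\beta^2$ for all $x$.

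We say that the heterogeneity is *uniform* if each term of this average is at most $\beta^2$. The first lemma concerns Section IV, and the next four concern Section V.

**Lemma 1.** The following hold for every $\sigma$.

(a) $U\ge0$, $U(0)\le2$, and $U$ is $Cm\lambda^{-m}$-smooth. Outside the disk of the true word of length $m$, $\|\nabla U\|\ge c$.

(b) At each point, at most four of the gradients $\nabla U_l$ are nonzero, and each has norm at most $C$.

(c) Flipping $\sigma$ at the true word of length $l-1$ changes no $U_{l'}$ with $l'\ne l$.

*Proof.* See Appendix A.

**Lemma 2.** There is $\Lambda_0=CJ$ such that every $\Gamma_X$ is $\Lambda_0$-Lipschitz and $\Lambda_0$-smooth, with $\Gamma_X(0)\ge0$ and $\Gamma_X\le20M+21$. For $z\ge0$, we have $\nabla\Gamma_X(z)\ge0$ coordinatewise and $\langle\nabla\Gamma_X(z),z\rangle\le CM$.

*Proof.* See Appendix B.

**Lemma 3.** With probability at least $0.99$ over $\theta$, every $z\ge0$ with $\|z\|\le R$ and
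$$\mathbb E_{I\in\mathcal I_M}\sum_{v\in I:\ s_\theta(v)<1}z_v^2<0.9 \tag{3}$$
satisfies $\|\nabla\Gamma_\theta(z)\|\ge c/\log^2n$.

*Proof.* See Appendix C.

For a fixed $\mathcal V\subseteq[n]$, call a random point *$\mathcal V$-based* if it is a function of $(\Gamma_j)_{j\in\mathcal V}$ and independent randomness.

**Lemma 4.** A $\mathcal V$-based point of norm at most $R$ satisfies (3) with probability at least $0.99$.

*Proof.* See Appendix D.

**Lemma 5.** For every $\mathcal V$-based point $\hat z$, with probability at least $1/2$,
$$\|\nabla G(\hat z)\|\ge\frac{c}{\log^2n}\cdot\frac{n-|\mathcal V|}{n}.$$

*Proof.* See Appendix E.

We now state the main theorems, all under Assumptions 1 and 2.

**Theorem 1 (Floor of every allocation).** Suppose that $\rho_{2B}(\mathcal A)\ge\rho$ almost surely and $L\Delta\ge\beta^2\exp(C2^K)$. Then the floor is at least $c\rho\beta^2$, even for $Q=2$.

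*Proof.* See Appendix F.

**Theorem 2 (Floor under a smoothness budget).** Suppose that $K\ge C$ and $L\Delta\ge\beta^2$. Even if the faulty devices only stay silent, the floor is at least
$$\frac{c\,\mathbb E[\rho_B(\mathcal A)^2]}{\log^6K}\,\min\Big\{\beta^2,\sqrt{L\Delta\beta^2/K}\Big\}.$$
If $L\Delta\ge K\beta^2$, this also holds for uniform heterogeneity with every $f_k$ being $L$-smooth.

*Proof.* See Appendix G.

**Theorem 3 (Achievability).**

(a) If $\rho_{2B}(\mathcal A)\le\rho<1$ almost surely, the floor is at most $4\beta^2\rho/(1-\rho)$. For uniform heterogeneity, it is at most $4\beta^2\rho^2/(1-\rho)^2$.

(b) Let $n=\lfloor dK/N\rfloor$. If $\beta^2\le L\Delta\le n\beta^2$, some allocation rule of redundancy $d$ has floor at most $6\sqrt{L\Delta\beta^2/n}$.

*Proof.* See Appendix H.

**Corollary 1.** Let $B\le N/3$ and $1\le d\le N$, and let $\binom Nd$ divide $K$. Let $\varepsilon^*$ be the infimum of the floor over allocation rules of redundancy $d$. Below, $\tilde\Theta$ hides powers of $\log K$ and factors depending on the fixed parameters.

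(a) For $L\Delta\ge\beta^2\exp(C2^K)$,
$$\varepsilon^*=\Theta\left(\beta^2\binom{2B}d\Big/\binom Nd\right).$$

(b) For fixed $d\le B$, uniform heterogeneity, $K\ge C$ and $L\Delta\ge K\beta^2$, we have $\varepsilon^*=\tilde\Theta\big(\beta^2(B/N)^{2d}\big)$.

(c) For fixed $N$, $d\le B$, $K\ge C$ and $L\Delta\ge\beta^2$, we have $\varepsilon^*=\tilde\Theta\big(\min\{\beta^2,\sqrt{L\Delta\beta^2/K}\}\big)$.

*Proof.* A uniform set of $b<N$ devices contains $A_k$ with probability $P(|A_k|)$, where $P(j)=\binom bj/\binom Nj$. The differences $P(j)-P(j+1)=P(j)\frac{N-b}{N-j}$ are nonnegative and nonincreasing. Jensen's inequality therefore gives $\rho_b\ge P(d)$. Equality holds when every set of $d$ devices receives equally many subsets. Now apply Theorems 1–3. ∎

For example, take $N=100$ and $B=20$. The ratio in (a) is $0.4$ for $d=1$ and about $5\times10^{-5}$ for $d=10$, regardless of $K$. In contrast, the variance of an LAD message at the same computational load is at most $\beta^2N/(dK)$.

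Two gaps remain when $L\Delta$ is polynomial in $K$. Under Assumption 2, we do not know whether the floor is linear or quadratic in $\rho$. Under uniform heterogeneity, our bounds involve $\rho_B$ and $\rho_{2B}$, which separate as $d$ grows.

## VII. Conclusions

We determined the worst-case error floor of Byzantine-robust DT with a one-time data allocation. It is governed by the fraction of data that a small set of devices holds exclusively, and neither random shuffling nor finer partitioning lowers it. A guarantee that decreases with the number of subsets per device and is independent of $L\Delta$ therefore requires more storage redundancy or continued access to the data.

## Appendix A: Proof of Lemma 1

Rescaling does not change Jacobians. Hence the Jacobians of all $\phi_a^s$, and their inverses, are bounded by $C$. Each $W_a$ is therefore $C$-Lipschitz and $C\lambda^{-m}$-smooth.

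(a) By (1), $U=V+\sum_{a\text{ true}}W_a$, which gives the smoothness bound. Outside the unit disk, $U=V$. By induction, on the disk of a true word $a$, the sum of $V$ and the terms of shorter true words equals $V(x-o_a)$. Thus, for $|a|<m$ and $s=\sigma(a)$,
$$U(x)=V(\phi_a^s(x)-o_a)\quad\text{on }D_a\setminus D_{as}.$$
These formulas give $U\ge0$ and $U(0)\le2$.

The map $\phi_a^s$ sends $D_{as}$ onto the disk of radius $\lambda^{|a|+1}$ about $o_a$. So the argument of $V$ above has norm greater than $\lambda^m$. At such points $\|\nabla V\|\ge1$, and hence $\|\nabla U\|\ge c$.

(b) The term $W_a$ vanishes outside $D_a$ and on the disk of its false child. On $D_{as}$, with $s=\sigma(a)$, it equals $V(x-o_{as})-V(x-o_a)$. On a child disk of $D_{as}$, both arguments have both coordinates at least $0.15\lambda^{m-1}>\lambda^m/2$. Both gradients then equal $(1,1)$.

Thus $\nabla W_a=0$ on all grandchild disks of $a$. The disks containing a point form a chain, so at most two terms $W_a$ have nonzero gradient there. Each term occurs in at most two of the $U_l$.

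(c) Let $a$ be the true word of length $l-1$. The flip changes $W_a$, which occurs only in $U_l$. It also changes whether letter $l$ is false in the words extending $a$. If such a word has a later false letter, its last false letter is unchanged. Otherwise, its term only enters or leaves the second sum of $U_l$. ∎

## Appendix B: Proof of Lemma 2

**Regularity.** Write $\Gamma_X=\Psi\circ\Omega_X$, where $\Omega_Xz=(y_{I,r})$ and the $y$'s are normed in the same way as $z$. Then $\|\Omega_X\|\le\sqrt J$, and $\Psi$ does not depend on $X$.

The map $y\mapsto y/\nu(y)$ and its first two derivatives are bounded by $C$. The numerator of $\gamma_I$ is a trilinear form of norm one. Hence $|\gamma_I|\le1$, and $p_I$ is $C\sqrt J$-Lipschitz and $C$-smooth in its arguments. Each of $I_1,\dots,I_4$ is uniform, so $p=(p_I)$ is $C\sqrt J$-Lipschitz as a map into $L^2(\mathcal I_l)$.

The minimizer $\pi$ in (2) is the projection of $-p$ onto a convex set. It is 1-Lipschitz in $p$, and it is the gradient of the minimum. Thus $4J\nabla u_l=(\mathrm Dp)^*\pi$. Using $\pi\le10$ pointwise, this vector is bounded by $C\sqrt J$ and is $CJ$-Lipschitz.

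Each $T_l$ is $C$-Lipschitz and $C$-smooth in $u$, and so is their soft minimum $\Phi$. Since $u_l$ involves only layers $l-1$ and $l$, the function $\Psi$ is $C$-Lipschitz and $C$-smooth. This gives $\Lambda_0=CJ$. The range bounds follow from $u\ge0$ and $\Phi\le T_{M+1}$.

**Monotonicity.** For $z\ge0$, the only negative term in $\nabla_{y'}p_I$ is $-\gamma_Iy'/\nu(y')^2$. It is dominated by $\nabla\log\nu(y')$, and the same holds for $y''$. The negative term for $y_{I,1}$ is dominated by $\nabla\nu(y_{I,1})$. All the other maps in the definition are nondecreasing.

**Radial derivative.** For $z\ge0$, the radial derivatives of $\gamma_I$, of each logarithm, and of $\nu(y_{I,r})$ are at most $3$, $1$ and $\nu(y_{I,r})$, respectively. So that of $p_I$ is at most $p_I+5$, and that of $u_l$ is at most $u_l+1$. That of $T_l$ is then at most
$$u_l+1+\sum_{i\ge l}e_i(e_i+4.5)/a_l\le T_l+5\sqrt M.$$
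Average this with the weights $w_l=e^{\Phi-T_l}$, which sum to one, and use $\sum_lw_lT_l\le\Phi+\log(M+1)$. ∎

## Appendix C: Proof of Lemma 3

**Step 1: Extending tokens.** We have $\Pr(|\theta_q-2|\le2/3)>0.08$. For fixed $M$, the number of tokens is polynomial in $D$. By Hoeffding's inequality and a union bound, for large $D$ the following event has probability at least $0.99$: for every register of height zero and every pair of parents, at least $D/20$ indices $i$ give a query with $|\theta_q-2|\le2/3$. Assume this event.

A uniform register of height $h$ has $4^h$ independent uniform ancestors at height zero of its phase. Call the register *regular* if they are distinct. At most a fraction $16^{h^*}/D\le0.01$ of each layer is irregular. Tokens of regular registers repeat no query.

Consider a regular register and parents with $s_\theta(v'),s_\theta(v'')\le t$, where $t\in[2/3,1]$. Then
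$$s_\theta(v',v'',i)\le t\quad\text{for at least }D/20\text{ indices }i. \tag{4}$$
At height zero, this is the event above. At height $h\ge1$, the parents' average error has size at most $\tau_{h-1}$. One parity of $i$ reduces it to at most $\tau_{h-1}/2=\frac23\tau_h$.

**Step 2: One layer.** Call $I$ *empty* if $\|y_{I,J}\|_2<1$. Suppose that at least a tenth of layer $l$ is empty, and take $\pi$ uniform on the empty registers in (2). Since $\mathbb E_I\|y'\|_2^2\le2R^2$, and likewise for $y''$, Jensen's inequality gives
$$4Ju_l\le1+\log(1+20R^2)+\sqrt2J+5\le4J.$$
So $u_l>1$ implies that less than a tenth of layer $l$ is empty. In particular, (3) implies $u_M\le1$.

Let $\mathcal E=\{1\}\cup\{2\le l\le M:u_{l-1}>1\}$, and fix $l\in\mathcal E$. Call $I\in\mathcal I_l$ *good* if it is regular, $\|z_I\|_2\le10R$, and $\|y'\|_2,\|y''\|_2\ge1$. The fraction of registers that are not good is at most $0.01+0.01+2(0.1)^2=0.04$. Hence the minimizer in (2) satisfies $\mathbb E_I[\pi_I1_{\rm good}]\ge0.6$.

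For good $I$, we claim that $\|\nabla_{z_I}p_I\|_2\ge1/13$. There are two cases.

- Suppose that $\|y_{I,1}\|_2\le1$. By (4), each pair in the supports of $y'$ and $y''$ has at least $D/20$ extensions with $\omega_1=1$. Differentiating the numerator of $\gamma_I$ contributes a nonnegative vector of norm at least $20^{-1/2}2^{-3/2}>1/13$.
- Suppose that $\|y_{I,1}\|_2>1$. The norms $\|y_{I,r}\|_2$ are nondecreasing in $r$ and stay below $2^{J-1}$. So $\|y_{I,r+1}\|_2\le2\|y_{I,r}\|_2$ for some $r<J$. Since $\omega_{r+1}=1$ wherever $\omega_r>0$, the term $\nu(y_{I,r+1})$ contributes at least $y_{I,r}/\nu(y_{I,r+1})$. This has norm at least $1/\sqrt5$.

By Appendix B, the remaining contributions have a nonnegative sum. This proves the claim. The same monotonicity and the Cauchy–Schwarz inequality give
$$\|\nabla\Gamma_\theta(z)\|\ge\frac{0.6}{52J}\,\big\|(\partial_l\Phi)_{l\in\mathcal E}\big\|_2. \tag{5}$$

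**Step 3: All layers.** With $w_l=e^{\Phi-T_l}$, we have
$$\partial_i\Phi\ge w_i,\qquad \partial_{i+1}\Phi\ge\frac{e_i}2\sum_{l\le i}\frac{w_l}{a_l}.$$
If $u_i\le1$, then $e_i\le e_{i+1}/2$. So the indices with $u_i>1$ carry at least three quarters of each tail sum $\sum_{i\ge l}e_i^2$. For these indices, $i<M$ and $i+1\in\mathcal E$.

For $A\ge2$, let $\mathcal L_A=\{l:A\le a_l<2A\}$. If this set is nonempty, summing over $i\ge\max\mathcal L_A$ gives
$$\big\|(\partial_l\Phi)_{l\in\mathcal E}\big\|_2\ge\frac{w(\mathcal L_A)}{4A}\sqrt{\tfrac34(A^2-1)}\ge\frac3{16}w(\mathcal L_A).$$
By comparison with $T_{M+1}$, the indices with $a_l>50M$ have total weight below $1/8$. If $w\{l:a_l\ge2\}\ge1/4$, some dyadic $A$ therefore has $w(\mathcal L_A)\ge c/\log M$.

Otherwise, let $l_0$ be the first index with $a_{l_0}<2$. Since $a_M=1$, we have $l_0\le M$. For $l\ge l_0$, we have $u_l<5$ and so $20l+1\le T_l\le20l+7$. These indices have total weight above $3/4$, which gives $w_{l_0}>1/2$.

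If $l_0\notin\mathcal E$, then $u_{l_0-1}\le1$ and $a_{l_0-1}<3$. This gives $w_{l_0-1}>w_{l_0}$, which is impossible. So $l_0\in\mathcal E$ and $\partial_{l_0}\Phi>1/2$.

In both cases, (5) is at least $c/\log^2n$. ∎

## Appendix D: Proof of Lemma 4

Say that $j$ *accepts* $v$ if $s_{X_j}(v)<1$. Say that $j$ *observes* a query if it accepts both parents. Let $\mathrm{Acc}(v)$ and $\mathrm{Obs}(q)$ be the corresponding subsets of $\mathcal V$.

By induction on the layers, the entries $X_{j,q}$ that $j$ observes determine $\min\{s_{X_j},1\}$, and hence $\Gamma_j$. Reveal these entries for $j\in\mathcal V$, one phase at a time, and let $\mathcal F$ be the resulting information. The observers in each phase are determined by what was revealed earlier. So, given $\mathcal F$, the $\theta_q$ are independent Gaussians, with variances at most one and means
$$\frac{\sum_{j\in\mathrm{Obs}(q)}X_{j,q}}{|\mathrm{Obs}(q)|+\zeta^2}. \tag{6}$$

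Call a token $w$ of height $h^*$ *stable* if $\mathrm{Obs}(q)=\mathrm{Acc}(w)$ for every $q$ in its list. The inclusion $\mathrm{Obs}(q)\supseteq\mathrm{Acc}(w)$ always holds. If it is strict, a parent of $q$ has a strictly larger accepting set than $w$. This parent lies at the end of the previous phase, or in layer $0$.

Fix a token $v$ of layer $M$, and repeat this step until a stable token is reached. The accepting set can grow at most $n$ times, while there are $n+1$ phases. So $v$ or one of its ancestors is a stable token $w$, which can be chosen from $\mathcal F$.

If $s_\theta(v)<1$, then $w$ has distinct queries, $\bar\theta(w)>1$ and $|\bar\theta(w)-\mathrm{val}(w)|<\tau_{h^*}$. We show that $\bar\theta(w)$ then exceeds its conditional mean by at least $\tau_{h^*}$. This is clear if $\mathrm{Acc}(w)$ is empty, since the mean is zero.

Otherwise, let $Y$ be the average of $\bar X_j(w)$ over $j\in\mathrm{Acc}(w)$. Acceptance gives $Y>1$ and $|Y-\mathrm{val}(w)|<\tau_{h^*}$, so $\bar\theta(w)>Y-2\tau_{h^*}$. By stability and (6), the conditional mean is at most
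$$Y-\zeta^2/(n+1)\le Y-3\tau_{h^*}.$$

The conditional variance of $\bar\theta(w)$ is at most $2^{-h^*}$. Hence
$$\Pr(s_\theta(v)<1\mid\mathcal F)\le\exp\big(-\tfrac12(9/8)^{h^*}\big)\le e^{-n/2}.$$
The left side of (3) thus has expectation at most $R^2e^{-n/2}$. Markov's inequality finishes the proof. ∎

## Appendix E: Proof of Lemma 5

Assume that $|\mathcal V|<n$. Let $z=\hat z_+$ if $\|\hat z_+\|\le R$, and $z=0$ otherwise. By Lemmas 3 and 4, $\|\nabla\Gamma_\theta(z)\|\ge c/\log^2n$ with probability at least $0.98$.

**The missing functions agree with $\Gamma_\theta$.** For $j\notin\mathcal V$, the noise $\xi_j$ is independent of $(\theta,z)$. Condition on the latter. If $s_\theta(v)=\infty$, then $s_{X_j}(v)=\infty$. Otherwise, $|s_{X_j}(v)-s_\theta(v)|$ is at most the largest absolute value of at most $2^M$ centered Gaussians. Each has standard deviation $\zeta2^{-h/2}/\tau_h\le\zeta$ for some $h$.

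So each weight $\omega_r(v)$ changes by at most $CM\zeta^2/\eta^2$ in mean square. Now write
$$\nabla\Gamma_j(z)-\nabla\Gamma_\theta(z)=(\Omega_{X_j}-\Omega_\theta)^*\nabla\Psi(\Omega_\theta z)+\Omega_{X_j}^*\big(\nabla\Psi(\Omega_{X_j}z)-\nabla\Psi(\Omega_\theta z)\big).$$
Since $\Psi$ is $C$-Lipschitz and $C$-smooth, the expected norm is at most $CM^{3/2}J^2\zeta R\le1/n$. With probability at least $0.9$, the average of $\nabla\Gamma_j(z)$ over $j\notin\mathcal V$ is therefore within $10/n$ of $\nabla\Gamma_\theta(z)$.

All the gradients are nonnegative, so the visible ones cannot reduce the norm of the sum. With probability at least $0.88$,
$$\Big\|\frac1n\sum_{j=1}^n\nabla\Gamma_j(z)\Big\|\ge\frac c{\log^2n}\cdot\frac{n-|\mathcal V|}n. \tag{7}$$

**The regularizer cannot cancel this gradient.** Let $\epsilon=\|\nabla G(\hat z)\|$. We may assume that $\epsilon\le1$. With $g=\frac1n\sum_j\nabla\Gamma_j(\hat z_+)\ge0$, smoothness gives
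$$-\nabla G(\hat z)=g+\delta-\mu\hat z_++(\mu+2\Lambda_0)\hat z_-,\qquad\|\delta\|\le\Lambda_0\|\hat z_-\|.$$
We take three inner products.

- Pairing with $\hat z_-$ gives $\Lambda_0\|\hat z_-\|\le\epsilon$, so $\|\delta\|\le\epsilon$.
- Pairing with $\hat z_+$ gives $\|\hat z_+\|\le(\Lambda_0+2)/\mu\le R$, so $z=\hat z_+$.
- Pairing with $g$ and using Lemma 2 gives $\|g\|^2\le2\epsilon\|g\|+C\mu M$.

Thus $\|g\|\le2\epsilon+Cn^{-4}$, and (7) completes the proof. ∎

## Appendix F: Proof of Theorem 1

Assume that $\rho>0$. Let $K_0=\lceil\rho K\rceil$, $\alpha=c\beta\sqrt{K_0/K}$ and $t=\Delta/(2\alpha)$. Define
$$f_k(x)=\alpha t\Big[V+\frac K{K_0}\sum_{l:\,k\in\mathcal O_l}U_l\Big](x/t).$$
Then $F(x)=\alpha tU(x/t)$. Assumption 1 follows from Lemma 1(a), since $m\le2^K$.

By Lemma 1(b), at each point at most $4K_0$ of the gradients $\nabla f_k$ differ from $\alpha\nabla V(x/t)$. Each differs by at most $C\alpha K/K_0$. Their variance is at most $C\alpha^2K/K_0$, so Assumption 2 holds for small $c$. These losses do not depend on the placement.

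Given the placement, choose disjoint sets $S_0,S_1$ of $B$ devices each, whose union holds all copies of some $K_0$ subsets. Those subsets form a group $\mathcal O_l$. Let $a$ be the true word of length $l-1$. The adversary corrupts $S_{\sigma(a)}$ and has these devices follow the protocol as if $\sigma(a)$ were flipped.

This flip is a measure-preserving involution on $\sigma$. By Lemma 1(c), it changes only the losses in $\mathcal O_l$. Under both values of the bit, the devices in $S_0$ act as if it were $1$ and those in $S_1$ act as if it were $0$. All other devices have identical data.

Hence $\hat x$ has the same distribution in the two cases. The two final disks are disjoint, so $\hat x/t$ misses the correct one with probability at least $1/2$. Lemma 1(a) gives $\mathbb E\|\nabla F(\hat x)\|^2\ge c\alpha^2\ge c\rho\beta^2$. Some fixed $\sigma$ attains at least this average. ∎

## Appendix G: Proof of Theorem 2

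Let $n=\min\{K,\lfloor\sqrt{KL\Delta}/\beta\rfloor\}$, so $n\ge\lfloor\sqrt K\rfloor$. By Lemma 2, there is $\Lambda=C\log n$ such that each $\Gamma_j$ is $\Lambda$-Lipschitz, each $\varphi-\Gamma_j$ is $\Lambda$-smooth, and $G(0)-\inf G\le\Lambda n$.

Put $\alpha=\frac\beta{2\Lambda}\sqrt{n/K}$ and $t=\alpha\Lambda/L$. Choose a uniform injection $\iota:[n]\to[K]$, and define
$$f_k(x)=\alpha t\Big[\varphi-\frac Kn\sum_{j:\,\iota(j)=k}\Gamma_j\Big](x/t).$$
Then $F(x)=\alpha tG(x/t)$ is $L$-smooth, with initial gap at most $\beta^2n^2/(4KL)\le\Delta$. The variance of the gradients is at most $\alpha^2\Lambda^2K/n\le\beta^2$. If $n=K$, each $f_k$ is $L$-smooth and $\|\nabla f_k-\nabla F\|\le2\alpha\Lambda=\beta$.

The adversary silences a set of $B$ devices attaining $\rho_B(\mathcal A)$, chosen from $\mathcal A$ alone. Let $\mathcal V$ contain those $j$ for which an honest device stores $\iota(j)$. Given $\mathcal A$ and $\iota$, the point $\hat x/t$ is $\mathcal V$-based. Moreover,
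$$\mathbb E\big[1-|\mathcal V|/n\ \big|\ \mathcal A\big]=\rho_B(\mathcal A).$$
Lemma 5 and Jensen's inequality give
$$\mathbb E\|\nabla F(\hat x)\|^2\ge\frac{c\,\alpha^2\,\mathbb E[\rho_B^2]}{\log^4n}\ge\frac{c\,\beta^2n\,\mathbb E[\rho_B^2]}{K\log^6K}.$$
The losses were drawn independently of the placement, so some fixed realization attains this bound. ∎

## Appendix H: Proof of Theorem 3

Run $x^{t+1}=x^t-\hat g^t/L$ from $x^0=0$ for $T$ steps, and output a uniformly random iterate among $x^0,\dots,x^{T-1}$. Smoothness gives
$$2L\big(F(x^{t+1})-F(x^t)\big)\le-\|\nabla F(x^t)\|^2+\|\hat g^t-\nabla F(x^t)\|^2.$$
Summing over $t$,
$$\mathbb E\|\nabla F(\hat x)\|^2\le\frac{2L\Delta}T+\max_t\mathbb E\|\hat g^t-\nabla F(x^t)\|^2. \tag{8}$$

(a) Each device reports the gradients of all its subsets. The server chooses $K$ vectors that satisfy the heterogeneity bound and agree with the reports of at least $N-B$ devices. The true gradients are one such family. The server takes the mean of its chosen family as $\hat g^t$.

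The chosen and true families differ only on subsets whose copies all lie on one set of at most $2B$ devices. These form a fraction $u\le\rho$. By Cauchy–Schwarz, each family's mean is within $\beta\sqrt{u/(1-u)}$ of the mean of their common part. For uniform heterogeneity, this distance is at most $\beta u/(1-u)$. Substitute these bounds in (8) and let $T\to\infty$.

(b) Store the same $n$ independent uniform subsets on every device. Take $T=\lceil\sqrt{nL\Delta}/\beta\rceil\le n$, and use $\lfloor n/T\rfloor$ new draws in each iteration. A majority vote recovers their mean gradient exactly. Each batch is therefore independent of the current iterate, and (8) is at most
$$2L\Delta/T+2\beta^2T/n\le6\sqrt{L\Delta\beta^2/n}.\qquad∎$$
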